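# A Randomized $O(m^{1.96})$-Operation Strongly Polynomial Algorithm for Minimum-Cost Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a minimum-cost flow problem with $m$ arcs, real costs, real supplies and finite real capacities can be solved exactly in an expected number $m^{47/24+o(1)}=O(m^{1.96})$ of arithmetic operations and comparisons. The algorithm is randomized and strongly polynomial, and its answer is always correct. To our knowledge it is the first algorithm with a bound $m^{2-\delta}$, $\delta>0$, on general networks when no restriction is placed on either the costs or the capacities; Orlin's bound is $\tilde O(m^2)$. A combined Phase I-Phase II potential reduction method handles problems in which one of the two data vectors consists of small integers. A sampling method then handles problems in which both are real. The proof uses published dynamic graph data structures as black boxes.

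**Key words:** Minimum-cost flow, strongly polynomial algorithm, Phase I and Phase II, potential function, random sampling.

**Abbreviated title:** Minimum-cost flow in subquadratic time

## 1. Introduction

A linear program sets two goals. Feasibility, the goal of Phase I, is governed by the right-hand side. Optimality, the goal of Phase II, is governed by the costs. Following Anstreicher [1] and others, Ye [22] asked whether one run of an interior-point method can reach both goals without paying for them separately. His measure of work contains the input length $L$. Here we study the question for networks, with a measure that may not depend on the numbers at all.

Tardos [20] gave the first strongly polynomial algorithm for minimum-cost flow. Orlin's algorithm [17] takes $O(m\log n\,(m+n\log n))$ operations on a capacitated network with $n$ nodes and $m$ arcs. It runs through the magnitudes of the supplies and capacities, of which there may be about $m$, and solves shortest path problems with the exact costs at each of them.

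Much faster algorithms are known for restricted data. Chen et al. [5] solve the problem in almost-linear time when all numbers are polynomially bounded integers, and Wice [21] does so in near-linear time. For shortest paths with real, possibly negative, lengths, Fineman [8] improved on the Bellman-Ford bound, and Hair et al. [9] reached almost-linear time. These results leave Orlin's bound in place when the costs and the capacities are both arbitrary, even for $m=O(n)$.

The difficulty is that the two data vectors may each contain about $m$ different magnitudes, and scaling methods pay for the product. So we ask whether that product can be avoided. We show that it can: an optimal flow is found, or infeasibility is detected, in $m^{47/24+o(1)}$ expected operations. The algorithm has three layers.

1. If either the supplies or the costs are polynomially bounded integers, a combined Phase I-Phase II method solves the problem in $m^{3/2+o(1)}$ operations or fewer (Section 3).
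2. If only $K$ nodes have a nonzero supply, the $K$ shortest path computations between them can be avoided. Random pivot nodes predict most of the relevant distances, and the predictions fail rarely. The first layer detects and repairs each failure (Section 4).
3. Orlin's contraction scheme reduces the general problem to such subproblems (Section 5).

The second layer is the main step. Its counting arguments adapt the sampling lemma of Karger, Klein and Tarjan [11], and one of its routines adapts the vertex cover heuristic of Parnas and Ron [18]. Random pivots were used for real-weighted shortest paths in [8]. The first layer builds on the $\ell_1$ interior-point methods of [3,4,5]; contracting an arc once its flow is large appears in [4]. From [1,22] we take the idea of pursuing both phases under one potential function, but none of their results.

## 2. The Network Linear Program

Consider the pair

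(P) minimize $c^Tx$ subject to $Ax=b$, $x\ge0$,

(D) maximize $b^Ty$ subject to $c-A^Ty\ge0$.

Here $A$ is the incidence matrix of a digraph $G$ with $m$ arcs and $n\le m$ nodes, and the demands $b_v$ sum to zero. The reduced cost of the arc $uv$ under the potential $y$ is $c_{uv}+y_u-y_v$. The arc is *tight* if this is zero. We assume

(A) $G$ is strongly connected and has no negative cycle.

A capacitated problem takes this form after a constant-factor increase in size. Replace an arc $ij$ of capacity $u$ and cost $c$ by a new node of demand $u$, with arcs from $i$ and $j$ of costs $c+|c|$ and $|c|$, and lower $b_j$ by $u$. Then add a node joined in both directions to all others, by arcs whose cost exceeds the sum of all other costs. An optimal flow uses these arcs exactly when the original problem is infeasible.

We take $m$ to be large. An integer is *small* if its absolute value is $m^{O(1)}$. The notation $\tilde O$ hides powers of $\log m$, and $\gamma=m^{o(1)}$ bounds the approximation factors and overheads below. We use the following results. In (T4) and (T5), lengths and capacities are positive with polynomially bounded ratio, and they may be changed arbitrarily.

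**(T1)** [5,21] With small data, optimal flows and potentials of a minimum-cost flow problem with $m'\le m^{O(1)}$ arcs are found in expected time $m'\gamma$.

**(T2)** [17] With real data, (P) and (D) are solved in $O(n\log n\,(m+n\log n))$ operations.

**(T3)** [6] Suppose that the right-hand side of a linear program with a totally unimodular matrix and $m$ variables changes by at most $D$ in each entry. Then every optimal solution of either program is within $\ell_\infty$-distance $mD$ of an optimal solution of the other, provided both have one.

**(T4)** Let $W$ be the cycle space [4] or the cut space [3] of a graph with lengths $\ell$ and a gradient $f$, under edge and gradient updates. A deterministic data structure selects a cycle or cut $w\in W$. It reports $f^Tw$ and a bound $\Lambda\ge\sum\ell_e|w_e|$ with
$$\frac{f^Tw}{\Lambda}\le\frac1\gamma\,\min_{w'\in W}\frac{f^Tw'}{\sum\ell_e|w'_e|}.$$
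On request it adds a multiple $\theta w$ to an implicitly stored vector $v$. It returns any entry of $v$, and it reports an edge $e$ whenever $\ell_ev_e$ has moved by a preset amount $\epsilon$. Initialization takes time $m\gamma$. An operation takes amortized time $\gamma$, plus $\gamma\theta\Lambda/\epsilon$ for an addition.

**(T5)** Under edge updates in amortized time $\gamma$, one can obtain for $k$ chosen nodes, in time $k\gamma$, an undirected graph $H$ of size $k\gamma$ with either of the following properties. It overestimates the distances between these nodes by a factor between $1$ and $\gamma$ [13]. Or it overestimates the minimum cuts between subsets of them by such a factor [3].

Optimal potentials need not be unique, so we single one out. Fix a root $r$. Given an optimal flow, the optimal potentials are the feasible ones that are tight on its support. Hence there is a componentwise largest optimal potential with $y_r=0$. It is the distance from $r$ after the reversals of the support arcs, with negated costs, are added to $G$. We call it *canonical* and denote it by $y^*$. One shortest path computation obtains it from any optimal pair.

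Call a set of arcs *sufficient* if it carries a feasible flow and, together with the reversals of that flow's support, reaches every node from $r$. This does not depend on $c$. A feasible $y$ with $y_r=0$ is canonical exactly when its tight arcs are sufficient.

**Lemma 2.1.** Let $y$ and $y'$ be canonical for the costs $c$ and $c'$, with the same $b$. Then $\|y-y'\|_\infty\le n\|c-c'\|_\infty$.

Proof. Suppose two consecutive values of $y'-y$ differ by more than $\|c-c'\|_\infty$. Let $S$ be the set of nodes above this gap. Arcs entering $S$ are not tight for $y$, and arcs leaving $S$ are not tight for $y'$. So $y$ can be raised slightly on $S$, and $y'$ can be raised slightly off $S$. Optimality gives $b(S)=0$, so both changes preserve optimality. One of them leaves $r$ fixed, which contradicts maximality. Thus there is no such gap, and $y'-y$ vanishes at $r$. $\square$

## 3. A Combined Phase I-Phase II Method for One Real Vector

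We treat two cases together. Consider

(L) minimize $q^Tx$ subject to $x\in g+W$, $x\ge0$,

whose dual vectors are the $s\in q+W^\perp$ with $s\ge0$. The vector $q$ is small and $g$ is real.

* **Case F.** The cost $c$ is small and $b$ has at most $N$ nonzero entries. Take $W=\ker A$, $Ag=b$ and $q=c$.
* **Case C.** The demand $b$ is small. Take $W=\operatorname{range}A^T$, $g=c$ and a small $q$ with $Aq=b$, and put $N=m$. Here $x$ is the vector of reduced costs and $s$ is the flow.

Replace $q$ by $(4m^2+1)q+\xi$, with independent uniform $\xi_e\in\{1,\dots,4m\}$. The circuits of $W$ have entries $0,\pm1$, so a new optimal solution is optimal for the old $q$.

The new optimal face is bounded. With probability at least $3/4$ it is a single point $x^*$, by the isolation argument of [16]. Indeed, once the other $\xi_f$ are fixed, concavity of the optimal value leaves at most one $\xi_e$ for which $x_e=0$ and $x_e>0$ are both optimal. Distinct vertices have distinct supports, so uniqueness follows.

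Assume uniqueness. By strict complementarity and total unimodularity, each $e$ with $x^*_e=0$ has a small optimal dual vector with $s_e\ge1$. Averaging these gives an optimal $s^*$ with
$$s^*_e\ge1/m\ \text{ if }x^*_e=0,\qquad\|s^*\|_\infty\le1/(2\tau),$$
where $\tau=m^{-O(1)}$ is known in advance.

The method builds a set $B\subseteq\operatorname{supp}x^*$. We write $\equiv$ for congruence modulo $W+R^B$. It ends when $g\equiv0$. Then $x^*$ is the unique vector of $g+W$ supported on $B$, and (T1) supplies a complementary dual vector.

Let $U=m^3$. Put $\varphi(t)=\ln(4U/t)$ for $t\ge\tau$, and continue $\varphi$ by its tangent for $t<\tau$. The potential function is
$$\Phi(x)=\sum_{e\notin B}\big(s^*_ex_e+\varphi(x_e)\big).\tag{3.1}$$
The algorithm never evaluates it. The iterate $x$ need not be feasible, and it starts at $x_e=\tau$, where $\Phi=O(m\log m)$.

Set $\kappa=1/(10\gamma^2)$ and $\epsilon=\kappa/(6\gamma)$. For $e\notin B$ we keep a length $\ell_e$ with $|\ell_e\max(x_e,\tau)-1|\le\epsilon$, and we write $\|\delta\|_\ell=\sum_{e\notin B}\ell_e|\delta_e|$. An index joins $B$ as soon as $\ell_e\le1/U$.

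All terms of (3.1) are nonnegative, because $x_e\le2U$ and $s^*_e\le1/(2\tau)$. We shall see that $\Phi$ never increases. An index that joins $B$ has $x_e\ge U/2$, so $s^*_e<1/m$ and $x^*_e>0$, as required.

In the data structures the indices of $B$ have length $\zeta=m^{-6}$. The structure (T4) for $W$ has gradient $q_e-\ell_e$ off $B$ and $q_e$ on $B$.

In Case C we need a representation of $g$ with few large entries. It comes from the following construction in the style of Räcke [19] and Mądry [15]. For an edge $f$ of a spanning tree, let $\operatorname{cut}(f)$ be the weight of its fundamental cut. Put $\operatorname{cut}(f)=0$ off the tree.

**Lemma 3.1.** In a connected graph with $m$ unit-weight edges, one can sample in expected time $m^{1+o(1)}$ a spanning tree with $E\operatorname{cut}(f)\le\rho=m^{o(1)}$ for every edge $f$.

Proof. Put $Q=2^{\sqrt{\log m}}$. We describe a recursion for a graph with $\nu$ nodes and weights $w\ge1$, which gives $E\operatorname{cut}(f)\le\rho w_f$.

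First sparsify [2]. This gives weights $w'$ on $J=\tilde O(\nu)$ edges with $Ew'=w$. All cuts are preserved within a factor $2$, except with negligible probability $m^{-10}$.

Next build $\omega$ trees, starting from multipliers $\lambda_f=1$. Let $\lambda'_f$ be $\lambda_f$ plus the average multiplier. Give each edge $f$ the length $\lambda'_f/w'_f$ and the multiplicity $\lceil J\lambda'_f/\sum\lambda'\rceil$. A low-stretch tree [7] for this graph satisfies
$$\sum_f\lambda'_f\operatorname{rel}(f)\le\Lambda\sum_f\lambda'_f,\qquad\operatorname{rel}(f)=\operatorname{cut}(f)/w'_f,\quad\Lambda=\tilde O(1).$$
Take $\omega=\lceil8\Lambda JQ/\nu\rceil$. Then at most $\nu/(4Q)$ edges have $\operatorname{rel}(f)>\omega$; call them overloaded. Multiply every other $\lambda_f$ by $1+\operatorname{rel}(f)/\omega$ and continue with the next tree.

At the end $\sum\lambda\le Je^{2\Lambda}$. So for each $f$, the sum of $\operatorname{rel}(f)$ over the trees in which it is not overloaded is $\tilde O(\omega)$.

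Choose one of the trees uniformly. Mark one node, the ends of the overloaded edges, and the branch nodes of the subtree that these span. At most $\nu/Q+1$ nodes are marked. On each path between consecutive marked nodes, delete an edge of smallest cut. This leaves a forest rooted at the marked nodes, with no overloaded edge. The nodes below a forest edge $f$ form a set $D_f$ whose cut has weight at most $2\operatorname{cut}(f)$.

Contract the forest, recurse with the weights $w'$, and add the resulting tree. The final cut of $f$ is covered by the cut of $D_f$ and the fundamental cuts of the new tree edges that leave $D_f$. So if the recursive call has factor $\rho'$, this call has factor $\tilde O(1+\rho')$. The depth is $O(\sqrt{\log m})$, and each level takes time $\tilde O(mQ)$. $\square$

Let $k=\lceil\sqrt N\rceil+1$, and let $M$ be a sufficiently large fixed power of $m$. The work is divided into batches. The vectors $x$ and $\ell$ and the structures (T4) for $\Phi$ persist from batch to batch. A batch consists of three procedures.

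**Procedure 1: Choosing the Head.** Describe the congruence class of $g$ by a list of numbers.

* In Case F, list the total demands of the components of the forest $B$.
* In Case C, the graph $G-B$ is connected, because the support of a vertex contains no circuit of $W$. Draw a tree of $G-B$ by Lemma 3.1, and list the entries of the representative that vanishes on this tree and on $B$.

The $k$ entries of largest absolute value form the *head*. Let $\beta$ be the largest absolute value among the others. In Case F, adjust one head entry so that the head sums to zero.

**Procedure 2: Combined Steps.** Repeat the following.

If (T4) reports a ratio of at most $-\kappa/\gamma$, take a *Phase II step*: add the multiple of $w$ with $\theta\Lambda=\epsilon$ to $x$.

Otherwise reduce the head modulo the current $B$.

* In Case F, add up the entries that lie in one component of $B$.
* In Case C, let $T$ be the set of head arcs outside $B$. Contract the components of $G-B-T$, and choose a spanning forest of $T$ in the result. Shift potentials on the components so that the head vanishes on this forest.

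This takes time $\tilde O(k)$ with a dynamic connectivity structure [10].

If the reduced head has $\ell_\infty$-norm at most $M\beta$, go to Procedure 3. If not, scale it to norm $1$ and round it to multiples of $1/M$, keeping the sum zero in Case F. Call the result $h$, and put $\nu(h)=\min\{\|\delta\|_\ell:\delta\equiv h\}$.

Each entry of $h$ is a demand across a cut that avoids $B$ (Case F), or a sum around a cycle that avoids $B$ (Case C). Therefore
$$\nu(h)\ge\frac1{2U},\qquad h\equiv\sigma g+\xi'\ \text{ with }\sigma>0,\ \|\xi'\|_1=O(m^2/M).\tag{3.2}$$
Now take the *Phase I step* given by the next lemma.

**Lemma 3.2.** In amortized time $km^{o(1)}$ we can add to $x$ a vector $\delta\equiv\theta h$ with $\|\delta\|_\ell\le\epsilon$ and $\theta\nu(h)\ge\epsilon/\gamma^2$.

Proof. We use (T5) and a second copy of (T4), whose gradient is normally zero. Constant factors are absorbed into $\gamma$. The lengths $\zeta$ add $O(m^2\zeta)$ to the optimal costs below, which is negligible by (3.2).

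*Case F.* Route $h$ at minimum undirected cost $P\le\gamma\nu(h)$ in the distance sparsifier $H$, using (T1). Decompose the result, with dynamic trees, into at most $k\gamma$ shipments between pairs of nodes of $G$.

For a shipment from $u$ to $v$, temporarily give the second structure an edge $vu$ of length $\zeta$ and gradient $-1$. The selected cycle is this edge together with a $\gamma$-approximate shortest path. Send $\theta$ times the shipment along it.

*Case C.* Here the lengths act as capacities. In (T5) and the second structure, give the arcs of $T$ the capacity $\zeta$. Let $H$ be the cut sparsifier for their ends. By (T1), find the potential $Y$ on $H$ that minimizes
$$\sum_{uv\in T}\ell_{uv}|h_{uv}+Y_u-Y_v|+\sum_{uv\in H}\operatorname{cap}(uv)|Y_u-Y_v|.$$
The minimum $P$ is at most $\gamma\nu(h)$. To see this, replace the level sets of a best potential on $G$ by nested minimum cuts of $H$ that split the ends of $T$ in the same way.

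Each level set of $Y$ splits the ends of $T$ into two parts. Tie the parts to two auxiliary nodes by edges of very large capacity, and put the gradients $\pm1$ on these nodes. The selected cut is a $\gamma$-approximate minimum cut between the parts. Shift it by $\theta$ times the gap between consecutive values of $Y$. Consecutive level sets need $O(k)$ edge updates in all. Finally add $\theta h$ to $x$ explicitly, and read off the new values on $T$.

In both cases $\|\delta\|_\ell\le\gamma\theta P$. Take $\theta=\epsilon/(\gamma P)$. $\square$

**Lemma 3.3.** Every step of Procedure 2 decreases $\Phi$ by at least $3\epsilon^2$.

Proof. Along a step with $\|\delta\|_\ell\le\epsilon$, the derivative $-\varphi'$ stays within $3\epsilon\ell_e$ of $\ell_e$. Hence
$$\Delta\Phi\le\sum_{e\notin B}(s^*_e-\ell_e)\delta_e+3\epsilon^2.\tag{3.3}$$
In a Phase II step $\delta\in W$, so $s^{*T}\delta=q^T\delta$. Since $s^*$ vanishes on $B$, the right side of (3.3) is at most $-\kappa\epsilon/\gamma+3\epsilon^2=-3\epsilon^2$.

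Before a Phase I step, every ratio is at least $-\kappa$. By duality, some $s\in q+W^\perp$ has $|s_e-\ell_e|\le\kappa\ell_e$ off $B$ and $|s_e|\le\kappa\zeta$ on $B$. Decompose $s-s^*$ into sign-conformal circuits of $W^\perp$, and subtract from $s$ those that meet $B$. This changes each entry by at most $m\kappa\zeta$. So we may assume that $s=0$ on $B$ and $|s_e-\ell_e|\le2\kappa\ell_e$ off $B$.

The linear function $(s^*-s)^T(\cdot)$ is constant on congruence classes. Also $g\equiv x^*\ge0$ and $s^{*T}x^*=0$. By (3.2), for $M$ large,
$$(s^*-s)^Th=-\sigma s^Tx^*+(s^*-s)^T\xi'\le-(1-2\kappa)\|\sigma x^*\|_\ell+(s^*-s)^T\xi'\le-\tfrac12\nu(h).$$
Now (3.3) gives $\Delta\Phi\le-\epsilon/(2\gamma^2)+2\kappa\epsilon+3\epsilon^2\le-3\epsilon^2$. $\square$

**Procedure 3: Closing the Batch.** If $\beta=0$, then $g\equiv0$ and the method ends.

Otherwise the class of $g$ is described by numbers of size $m^{O(1)}\beta$. Round them to multiples of $\beta/m^5$, upward in Case C and keeping the sum zero in Case F. Drop the sign constraints on $B$, and solve the rounded program by (T1).

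Dropping these constraints leaves $x^*$ the unique optimum of the unrounded program. So by (T3) the computed solution is within $\beta/(3m^2)$ of $x^*$ off $B$. Add to $B$ the indices where it exceeds $\beta/(2m^2)$. Then $B\subseteq\operatorname{supp}x^*$ still holds, and $B$ contains every $e$ with $x^*_e\ge\beta/m^2$.

**Proposition 3.4.** Under (A), optimal solutions of (P) and (D) are found in expected time

(a) $m^{1+o(1)}\sqrt K$, if $c$ is small and $b$ is real with at most $K$ nonzero entries;

(b) $m^{3/2+o(1)}$, if $b$ is small and $c$ is real.

Proof. By Lemma 3.3 there are $m^{1+o(1)}$ steps over all batches. Each has length at most $\epsilon$. So each causes $m^{o(1)}$ amortized length updates and costs $km^{o(1)}$. Procedures 1 and 3 cost $m^{1+o(1)}$ per batch. It remains to count the batches.

In Case F, every component of $B$ has demand less than $\beta$ in absolute value after Procedure 3. So each of the $k$ head components has merged with another component of nonzero demand. There are $O(N/k+1)$ batches.

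In Case C, let $j=\lfloor k/(2+2\rho)\rfloor$. Let $t$ be the $(j+1)$st largest entry of $x^*$ off $B$, or zero if there is none. An entry of the tree representative is a signed sum of $x^*$ around a fundamental cycle. It exceeds $mt$ in absolute value only if the cycle contains one of the $j$ largest entries. The expected number of such cycles is at most $j(1+\rho)\le k/2$.

So $\beta\le mt$ with probability at least $1/2$. In that event, either the method ends or the $j+1$ largest entries join $B$. The expected number of batches is $m^{1+o(1)}/k$.

We check the output for optimality. We restart if the check fails or if a constant multiple of the time bound is exceeded. $\square$

## 4. Networks with Few Terminals

Now let $b$ and $c\ge0$ both be real. The *terminals* are the root and the nodes of nonzero demand. Suppose there are at most $K\le m$ of them. Let $T_1\ge m$ bound the time to solve (P) and (D) with this $b$ and small costs.

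Write $d(u,w)$ for the distance in $G$, and put
$$s_y(u,w)=d(u,w)+y_u-y_w,\qquad s^*=s_{y^*}.$$
A pair is *tight* if $s^*(u,w)=0$. On the terminals, $y^*$ is the canonical potential of the complete digraph with costs $d$. By maximality, $y^*_w=\min_u(y^*_u+d(u,w))$ for every node $w$, where $u$ ranges over the terminals.

We first show that any estimate of $y^*$ can be tested and improved.

**Lemma 4.1.** Let $M=m^{O(1)}$. Let $\hat y$ be a vector on the terminals whose unknown $\ell_\infty$-distance from $y^*$ is $D$. In time $\tilde O(T_1)$ we can find a feasible $y$ and a number $\varepsilon$ with $\|y-y^*\|_\infty\le\varepsilon\le D/M$.

Proof. Put $y^0_w=\min_u(\hat y_u+d(u,w))$, and shift so that $y^0_r=0$. This potential is feasible and within $2D$ of $y^*$.

Let $\theta\ge0$ be least such that the arcs of reduced cost at most $\theta$ under $y^0$ are sufficient. A set is sufficient exactly when the canonical potential vanishes for costs $0$ on the set and $1$ elsewhere. So binary search finds $\theta$.

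The tight arcs of $y^*$ show that $\theta\le4D$. Moreover $y^0$ is canonical once costs are lowered by at most $\theta$. So $\|y^0-y^*\|_\infty\le n\theta$ by Lemma 2.1. If $\theta=0$ we are done.

Otherwise cap the reduced costs at $3n\theta$. The vector $y^*-y^0$ stays feasible and keeps its tight arcs, so it is canonical for the capped costs. Round these costs down to multiples of $\theta/(4nM)$, and add the resulting canonical potential to $y^0$. The sum is feasible. By Lemma 2.1 it is within $\varepsilon=\theta/(4M)$ of $y^*$. $\square$

Fix an integer $z\le\min(K,\sqrt m)$. Let $\mu$ be the average of the uniform distribution on the terminals and the distribution proportional to degree. Draw $2z$ independent *pivots* from $\mu$, and compute all distances from and to them.

Give each node $w$ two *copies*, $w^+$ and $w^-$. Let $\Gamma$ be the complete bipartite graph between copies and pivots. For a pivot $p$, the edge $u^+p$ stands for the pair $(u,p)$, and the edge $pw^-$ stands for $(p,w)$. The *weight* of an edge is the unknown value $s^*$ of its pair.

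Call a pair $(u,w)$ *light* if every path from $u^+$ to $w^-$ in $\Gamma$ has an edge of weight greater than $s^*(u,w)$. The *light volume* of $u^+$ is the total degree of the nodes $w$ with $(u,w)$ light. Define it symmetrically for $u^-$.

A *link* is a path of two edges between two pivots, and its weight is the larger of the two edge weights. Put the $O(nz^2)$ links in a uniformly random order. Break ties between weights by a fixed rule. Let $\Sigma$ be the set of weights of those links that belong to the minimum spanning forest formed from themselves and their predecessors.

**Lemma 4.2.** With probability at least $0.7$, all of the following hold.

(a) At most $80K^2/z$ pairs of terminals are light.

(b) The light volumes of the terminal copies sum to $O(Km/z)$.

(c) $|\Sigma|=O(z\log m)$.

Proof. Draw $u_0,\dots,u_z,w_0,\dots,w_z$ independently from $\mu$, and regard all but $u_0,w_0$ as the pivots. Consider the complete bipartite graph with weights $s^*(u_i,w_j)$. The edges that have no other path between their ends using only edges of no greater weight form a forest. By symmetry, $u_0w_0$ is such an edge with probability at most $2/z$.

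Otherwise the other path gives a path in $\Gamma$, since a pivot is joined to its own copies with weight zero. So a pair drawn from $\mu\times\mu$ is light with probability at most $2/z$.

Each terminal has mass at least $1/(2K)$, and each node $w$ has mass at least $\deg(w)/(4m)$. The expectations in (a) and (b) are therefore at most $8K^2/z$ and $32Km/z$.

By symmetry again, the $i$th link lies in the minimum spanning forest of the first $i$ links with probability at most $2z/i$. So $E|\Sigma|=O(z\log m)$. Apply Markov's inequality three times. $\square$

The algorithm works in rounds. A round starts with a feasible $y$ and a bound $\varepsilon\ge\|y-y^*\|_\infty$, so that $|s_y-s^*|\le2\varepsilon$. Lemma 4.1 supplies the first such pair. Each round at least halves $\varepsilon$, and the algorithm stops when $\varepsilon=0$.

A pair of terminals is *known* once its distance has been recorded. To *complete* a terminal copy $u^+$ or $u^-$ is to run Dijkstra's algorithm from or to $u$ and record all its pairs. Both copies of $r$ are completed at the start. We describe searches for copies $u^+$; those for $u^-$ are symmetric. Put
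$$W_1=\lceil K/z\rceil,\qquad W_2=\lceil K/z^{3/2}\rceil.$$
A round consists of four procedures.

**Procedure 4: Classes.** An edge of $\Gamma$ is *alive* if $s_y\le8\varepsilon$ for its pair. Thus
$$s^*\le6\varepsilon\ \Longrightarrow\ \text{alive}\ \Longrightarrow\ s^*\le10\varepsilon.\tag{4.1}$$
The set of alive edges can only shrink from round to round. Its connected components are the *classes*.

A pair $(u,w)$ is *internal* if $u^+$ and $w^-$ lie in one class. It is *near* if $s_y(u,w)\le2\varepsilon$. Tight pairs are near. By (4.1), a near pair that is not light is internal, and its class contains pivots $p,p'$ with
$$s^*(u,p)\le s^*(u,w)\le4\varepsilon,\qquad s^*(p',w)\le s^*(u,w).\tag{4.2}$$

We search from each terminal copy whose class has at most half as many terminal copies as its class in the preceding round. In the first round we search from all terminal copies.

The search from $u^+$ is Dijkstra's algorithm in reduced costs, up to radius $2\varepsilon$. It does not scan a node $w$ if $s_y(p,w)\le6\varepsilon$ for some pivot $p$ in the class of $u^+$. It records the terminals $v$ that it reaches for which $(u,v)$ is not internal.

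If a shortest path of a near pair $(u,v)$ passes through such a node $w$, then $s_y(p,v)\le8\varepsilon$ and the pair is internal. So the search finds every near pair $(u,v)$ that is not internal, with its exact distance. When a pair first ceases to be internal, one of its ends is searched. Hence
$$\text{every tight pair of terminals is known or internal.}\tag{4.3}$$

By (4.2), the search scans $w$ only if $(u,w)$ is light. Each copy is searched $O(\log K)$ times. By Lemma 4.2(b), these searches cost $\tilde O(Km/z)$ over all rounds.

**Procedure 5: Predicted Distances.** A link is alive if both its edges are. Scan the alive links in the random order and select a forest on the pivots greedily. This *skeleton* spans the pivots of each class.

Choose numbers $a_p$ on the pivots so that, for each skeleton link between $p$ and $p'$,
$$d(u,p)-a_p=d(u,p')-a_{p'}\ \text{ if it passes through }u^+,$$
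$$a_p+d(p,w)=a_{p'}+d(p',w)\ \text{ if it passes through }w^-.$$
Let $\lambda$ be the largest weight of a skeleton link, or zero if there is none, and put $\lambda'=2z\lambda$. The algorithm does not know these numbers. Across a skeleton link, $a-y^*$ changes by at most $\lambda$. So it varies by at most $\lambda'$ on each class.

For each class with pivots and each node $w$, take minima over the pivots of that class:
$$h^+(w)=\min_p(d(w,p)-a_p),\qquad h^-(w)=\min_p(a_p+d(p,w)),$$
$$\alpha^+(w)=\min_ps^*(w,p),\qquad\alpha^-(w)=\min_ps^*(p,w).$$
For a pair $(u,w)$ we use the functions of the class of the copy from which we search. The predicted distance is $h^+(u)+h^-(w)$. Its *excess* is
$$\operatorname{ex}(u,w)=h^+(u)+h^-(w)-d(u,w).$$
Substituting the definitions gives
$$\big|\operatorname{ex}(u,w)-\big(\alpha^+(u)+\alpha^-(w)-s^*(u,w)\big)\big|\le\lambda'.\tag{4.4}$$

**Procedure 6: Finding the Exceptions.** We compute a number $\beta\ge0$ such that every near internal pair of terminals with excess greater than $\beta$ is known. There are three steps.

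*(i)* Consider the bipartite graph of internal pairs between the incomplete terminal copies. Let $\beta^*$ be the smallest value of the maximum excess that can be achieved by removing $W_1$ copies. We remove a set $X$ of $\tilde O(W_1)$ copies as follows.

Let $D$ run down through the powers of two from $2^{\lceil\log_2K\rceil}$ to $1$. For each $D$ repeat the following $O(\log m)$ times. Sample each remaining copy with probability $1/D$. Compute for each remaining copy its largest excess to a sampled one. Remove the $40W_1$ copies with the largest values. One repetition needs two multi-source shortest path computations per class with pivots, and so takes time $\tilde O(zm)$.

Let $\beta_1$ be the largest excess among the remaining pairs, computed in the same way. We claim that $\beta_1\le\beta^*$ with high probability.

The pairs of excess greater than $\beta^*$ have a vertex cover of size $W_1$. Suppose their maximum degree is at most $D$. Then there are at most $W_1D$ of them, and in expectation at most $2W_1$ copies have a sampled neighbor among them. With probability at least $19/20$, all such copies are removed. A copy of degree greater than $D/2$ has a sampled neighbor with probability at least $1-e^{-1/2}$. So it is removed with probability at least $1/3$ in each repetition. Thus each value of $D$ halves the degree bound, which proves the claim.

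*(ii)* For each $u^+\in X$, enumerate the nodes $w$ with $(u,w)$ near, in order of decreasing excess. This is Dijkstra's algorithm with the feasible potential $h^-$, ignoring labels of reduced distance greater than $2\varepsilon$. Record the terminals found.

Stop when scanning the next node would raise the total scanned degree above $m/\sqrt z$. The excess of that node is the *stop value* of $u^+$. The stop value is $-\infty$ if the enumeration ends first.

Complete the $W_2$ copies of $X$ with the largest stop values. Let $\beta_2$ be the largest stop value among the others.

*(iii)* Let $\beta_3$ be the $(81KW_1+1)$st largest excess among the known near internal pairs.

Empty maxima are $-\infty$. The number $\beta=\max(0,\beta_1,\beta_2,\beta_3)$ has the required property.

**Procedure 7: The Small Network.** For classes $C,C'$ with pivots, let
$$D(C,C')=\min\{a_p+d(p,p')-a_{p'}:\ p\in C,\ p'\in C'\}.$$
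Let $-\eta$ be the minimum cycle mean of $D$, computed by Karp's algorithm [12] in time $O(z^3)$. Since $D(C,C)\le0$, we have $\eta\ge0$. Since $d(p,p')\ge y^*_{p'}-y^*_p$ and $a-y^*$ varies by at most $\lambda'$ on a class, we have $\eta\le\lambda'$.

Build a network $R$ on the terminals with the following arcs.

* All pairs that contain $r$, with cost $d$.
* The known near pairs that are not internal or have excess greater than $\beta$, with cost $d$.
* For each class containing an internal pair of terminals, a new *hub* node. It has an arc of cost $h^+(u)+\eta$ from each terminal $u$ with $u^+$ in the class. It has an arc of cost $h^-(v)$ to each terminal $v$ with $v^-$ in the class.

A walk in $R$ from the hub of $C$ through terminals to the hub of $C'$ costs at least $D(C,C')+\eta$. So $R$ satisfies (A). Near pairs that are not internal are light. By Lemma 4.2(a) and the choice of $\beta_3$, the network has $O(K^2/z)$ arcs and $O(K)$ nodes.

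Compute the canonical potential $\hat y$ of $R$ for the demands $b$. Let $T_2$ bound the time for this. Apply Lemma 4.1 with $M=600zK^2$ to both $\hat y$ and $y$. Keep the output with the smaller bound $\varepsilon'$. This ends the round.

**Lemma 4.3.** The new bound satisfies $\varepsilon'\le\max(\beta,\lambda')/(200z)$.

Proof. Let $d_R$ be the distance between terminals in $R$. By (4.4), a passage from $u$ to $v$ through a hub costs at least $y^*_v-y^*_u-\lambda'$. A direct arc costs at least $y^*_v-y^*_u$. Hence $d_R(u,v)\ge y^*_v-y^*_u-K\lambda'$.

By (4.3) and Procedure 6, a tight pair is either an arc of $R$ or internal with excess at most $\beta$. So $d_R\le d+\beta+\eta$ on tight pairs.

Define $c'=d$ on tight pairs, and $c'(u,v)=\max(d_R(u,v),\,y^*_v-y^*_u)$ on the other pairs of terminals. Then $y^*$ is feasible for $c'$ and keeps its tight pairs, so it is canonical for $c'$. The potential $\hat y$ is canonical for $d_R$. Finally, $\|c'-d_R\|_\infty\le3K\max(\beta,\lambda')$.

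By Lemma 2.1, $\hat y$ is within $3K^2\max(\beta,\lambda')$ of $y^*$ on the terminals. Now apply Lemma 4.1. $\square$

**Lemma 4.4.** Suppose that the events of Lemma 4.2 hold, and that $\beta_1\le\beta^*$ in every round. Then there are $O(z\log m)$ rounds.

Proof. If $\beta=\lambda'=0$, the round is the last one. We divide the other rounds into two kinds.

*Rounds with $\lambda'\ge\beta/4$.* Here $\lambda>0$, and Lemma 4.3 gives $\varepsilon'<\lambda/20$. Take a skeleton link of weight $\lambda$; by (4.1), $\lambda\le10\varepsilon$. Its ends are not connected by earlier links of weight at most $6\varepsilon$, since those links are alive.

If $\lambda\le6\varepsilon$, this shows that $\lambda\in\Sigma$. Otherwise, consider the minimum spanning forest of this link and its predecessors. The heaviest link on the forest path between its ends has weight in $(6\varepsilon,\lambda]$, and this weight belongs to $\Sigma$.

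In both cases $\Sigma$ meets $[\lambda/2,10\varepsilon]\subseteq(10\varepsilon',10\varepsilon]$. These intervals are disjoint for different rounds. So there are at most $|\Sigma|$ rounds of this kind.

*Rounds with $\lambda'<\beta/4$.* Here $10\varepsilon'<\beta/4$. Call a copy $w^\pm$ *doomed* if its class has pivots and $\alpha^\pm(w)\ge\beta/4$ for that class. All its alive edges lead to pivots of its class. By (4.1), it has no alive edge in the next round. So a copy is doomed at most once.

Consider a near pair $(u,w)$ that is not light and has excess at least $\beta$. It is internal, and (4.2) and (4.4) give
$$\alpha^+(u)\ge\beta-\lambda',\qquad\alpha^-(w)\ge\beta-\lambda'.\tag{4.5}$$
So both its copies are doomed. There are three possibilities.

If $\beta=\beta_1$, more than $W_1$ terminal copies are doomed. Otherwise we could remove them all, and (4.4) would give $\beta^*<\beta/2+\lambda'<\beta_1$. This occurs $O(K/W_1)=O(z)$ times.

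If $\beta=\beta_3$, more than $KW_1$ near pairs of terminals have excess at least $\beta$ and are not light, by Lemma 4.2(a). By (4.5), more than $W_1$ terminal copies are again doomed.

If $\beta=\beta_2$, then $W_2$ copies with stop value at least $\beta$ have just been completed. By Lemma 4.2(b), only $O(K/\sqrt z)$ terminal copies have light volume above $m/(2\sqrt z)$. So there are $O(z)$ rounds in which all $W_2$ completed copies are of this type.

In the remaining rounds, some completed copy has light volume at most $m/(2\sqrt z)$. Its near pairs of excess at least $\beta$ reach nodes of total degree greater than $m/\sqrt z$. By (4.5), copies of total degree at least $m/(2\sqrt z)$ are doomed. All copies together have degree $4m$, so this occurs $O(\sqrt z)$ times. $\square$

**Proposition 4.5.** Under (A), with real $b$, real $c\ge0$ and at most $K$ terminals, optimal solutions of (P) and (D) are found in expected time
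$$\tilde O\big(z^2m+Km/\sqrt z+zK^2+z(T_1+T_2)\big).$$

Proof. The pivot distances and the order of the links cost $\tilde O(z^2m)$. For each pair of pivots we keep a pointer to its first alive link. These pointers only move forward, so they cost $O(z^2m)$ in all.

Apart from the searches of Procedure 4, a round costs
$$\tilde O\big(zm+W_1m/\sqrt z+W_2m+K^2+z^3+T_1+T_2\big).$$
Multiply by the bound of Lemma 4.4.

The hypotheses of that lemma hold with probability at least $1/2$. We restart if $R$ is too large or a constant multiple of the time bound is exceeded. The stopping test $\varepsilon=0$ is correct regardless of the random choices. Given $y^*$, an optimal flow is found in time $T_1$ by using costs $0$ on its tight arcs and $1$ elsewhere. $\square$

**Corollary 4.6.** Assume (A) and real $c\ge0$. Suppose that either

(a) $b$ is real and there are at most $K=\lceil m^{1/4}\rceil$ terminals, or

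(b) $b$ is small and there are at most $K$ terminals, where $K\ge m^{1/4}$.

Then (P) and (D) are solved in expected time $K\,m^{23/24+o(1)}$.

Proof. (a) Take $z=\lceil m^{1/12}\rceil$. Proposition 3.4(a) gives $T_1=m^{1+o(1)}\sqrt K$, and (T2) gives $T_2=\tilde O(K^3/z)$. The largest terms in Proposition 4.5 are $Km/\sqrt z$ and $zT_1$. Both are $m^{29/24+o(1)}$.

(b) If $K\ge m^{13/24}$, use Proposition 3.4(b) directly. Otherwise take $z=\lceil K^{1/2}m^{-1/48}\rceil$, so that $m^{1/12}\le z=O(m^{1/4})$. By (T1), $T_1=m^{1+o(1)}$. Proposition 3.4(b) applied to $R$ gives $T_2=(K^2/z)^{3/2}m^{o(1)}$.

The terms $z^2m$, $Km/\sqrt z$ and $zK^2$ are $O(Km^{23/24})$. Up to a factor $m^{o(1)}$,
$$zT_2=K^3/\sqrt z\le K\cdot K^{7/4}m^{1/96}\le Km^{23/24}.\qquad\square$$

## 5. The General Algorithm

We now remove the restriction on the terminals by Orlin's method of contraction [17]. Assume (A) and $c\ge0$.

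Suppose that we have an optimal pair $(x,y)$ for demands $b'$ with $\|b-b'\|_\infty\le D$. By (T3), an arc with $x_e>mD$ carries flow in some optimal solution for $b$. So it is tight for every optimal potential.

Replace $c$ by the reduced costs under $y$, and contract all such arcs, keeping them as loops. Assumption (A) and $c\ge0$ persist. An optimal potential of the new problem, added to $y$, is optimal for the old one. Every arc between different contracted nodes has flow at most $mD$, so the new demands satisfy
$$\|b\|_1\le nD+2m^2D\le3m^2D.\tag{5.1}$$
Contraction never increases $\|b\|_1$. We apply this step with two choices of $b'$. Let $K_0=\lceil m^{1/4}\rceil$.

**Procedure 8: The Largest Demands.** Keep the $K_0$ demands of largest absolute value and set the others to zero. Restore the balance at a kept node, which we take as the root. Solve by Corollary 4.6(a) and contract. If $\beta$ is the $K_0$th largest absolute demand, then $D\le n\beta$. Afterwards $\|b\|_1\le3m^3\beta$.

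**Procedure 9: One Range of Magnitudes.** Truncate the demands toward zero to multiples of $\|b\|_1/m^5$. Restore the balance at a node of largest absolute demand, which we take as the root. After scaling, the demands are small. If there are $t$ terminals, solve by Corollary 4.6(b) with $K=\max(t,K_0)$ and contract. By (5.1), $\|b\|_1$ falls by a factor of at least $m$.

A *cycle* is Procedure 8 followed by five calls of Procedure 9. We repeat cycles until $b=0$. Then $y=0$ is optimal, and undoing the contractions gives an optimal potential of the original problem. Finally, Proposition 3.4(a), with costs $0$ on its tight arcs and $1$ elsewhere, gives an optimal flow.

**Theorem.** Given a network with $m$ arcs and no isolated nodes, with real costs, real supplies and finite real capacities, the algorithm returns a minimum-cost flow or correctly reports infeasibility. Its expected number of arithmetic operations and comparisons is $m^{47/24+o(1)}=O(m^{1.96})$, independently of the numerical data. On rational input it uses polynomial space, and so it is a randomized strongly polynomial algorithm.

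Proof. Correctness was shown above. The demand of a node changes only when the node is merged with another.

If $\beta=0$ in Procedure 8, then $b=0$ afterwards. Otherwise $\|b\|_1\le3\beta/m^2<\beta$ at the end of the cycle. So each of the $K_0$ kept nodes has been merged. Hence there are $O(n/K_0+1)$ cycles.

A terminal of Procedure 9 has $|b_v|\ge\|b\|_1/m^5$. It is therefore merged within six calls of that procedure. At most $2n$ nodes ever exist, so the terminal counts $t$ sum to $O(n)$.

The values of $K$ in all calls of Corollary 4.6 thus sum to $O(m)$. These calls take expected time $m^{47/24+o(1)}$. The contractions take $\tilde O(m)$ per call, and the last step takes $m^{3/2+o(1)}$.

The input numbers are only added, subtracted, compared, and multiplied or divided by small integers. Each rounding, including that of the scaled head in Procedure 2, produces a small integer and is done by binary search. The data structures see only rounded numbers. Each attempt of a randomized subroutine is cut off after polynomially many operations, and failed attempts are discarded. So all numbers have polynomial encoding length. $\square$

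## 6. Further Remarks

The theorem improves on Orlin's bound for capacitated networks of every density. For uncapacitated networks his bound is $\tilde O(mn)$, and ours is smaller only when $m\le n^{24/23-\delta}$ for some $\delta>0$. The factor $m^{o(1)}$ comes from (T4), (T5) and Lemma 3.1, and it makes the algorithm of theoretical interest only.

We have not tried to optimize the exponent. It is set by the balance in Corollary 4.6(b), between the bound $m^{3/2}$ of Proposition 3.4(b) and the cost of solving the networks $R$. We do not know whether an almost-linear bound is possible when both data vectors are real. Nor do we know whether a subquadratic bound can be obtained deterministically.
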